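# Information Loss in the Cylindrical Family: Sharp Bounds at Every Concentration and a Formula Uniform in the Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cylindrical family, a von Mises–Fisher direction on $\mathbb S^{m-1}$ is the covariate of a Gaussian regression with $d$ responses. Aboussalah computed the Fisher information that the maximum-likelihood estimator loses on the regression matrix as the sample size $N$ grows with everything else fixed, and found numerically that it lies between $m-1$ and $(m+1)^2/(m-1)$ observations. We prove these bounds for every $m$ and every concentration, and show that the radial loss increases with the concentration exactly when $m\ge3$. We then determine the loss at finite $N$. It is given by the curvature formula with each of three eigenvalues $\lambda$ replaced by $\lambda/(1+d\lambda/(2N))$. For each $m$ the error is $O(1/N)$, uniformly in $d$ and in all parameters. The relative error also tends to zero uniformly over $m\le(1-\varepsilon)N$. In this range, the uncorrected Efron–Amari formula is asymptotically correct if and only if $d/N\to0$.

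## 1 Introduction

A direction is often recorded together with a list of linear measurements, as when a wind direction accompanies the readings of a sensor array. Such an observation is a pair $(\mathbf x_1,\mathbf x_2)\in\mathbb R^d\times\mathbb S^{m-1}$, $m\ge2$. The cylindrical family of Aboussalah [1], which extends the model of Mardia and Sutton [2], is
$$
\mathbf x_2\sim\mathrm{vMF}_m(\mu,\kappa),\qquad \mathbf x_1=\alpha+B\mathbf x_2+S^{1/2}\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,I_d),
$$
with $\boldsymbol\epsilon$ independent of $\mathbf x_2$.

This exponential family is curved, and its maximum-likelihood estimator carries less Fisher information than the sample. The main new geometric result of [1], Theorem 16 there, evaluates the deficit on $B$ as $N\to\infty$ with $d$, $m$ and $\kappa$ fixed. It amounts to $\iota_\parallel(\kappa)$ observations along $\mu$ and $\iota_\perp(\kappa)$ observations in each orthogonal direction. The values at $\kappa=0$ and $\kappa=\infty$ are proved in [1]. The behaviour between them is examined numerically, for $m\le8$ and $\kappa\le10^3$.

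We strengthen that theorem in two ways. We prove its sharp bounds and monotonicity properties for all $m$ and $\kappa$. We also replace its pointwise limit by an approximation to the actual loss that is uniform in the concentration and in both dimensions. This requires a correction depending on $d/N$, which can reduce the loss by a factor approaching four.

### 1.1 Related work

Efron [3] and Amari [4] identified the limiting information loss with the squared exponential curvature, and [1] applies their theorem. Kumagai and Inagaki [5] represent the loss before passage to the limit in one-parameter curved families. We know of no earlier evaluation for the cylindrical family at finite $N$ or in growing dimension.

Our proof of the sharp bounds uses the nullcline method, which Segura [6] applies to ratios and double ratios of Bessel functions. Its starting point is a log-determinant identity for cumulants. The matrix in that identity is the Ricci term of Hessian geometry [7], and the same combination occurs in Kobayashi's work on the Bergman metric [8].

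The finite-sample proofs use Stein's integration by parts [9]. Conditional expectations and Stein kernels are established tools for bounding the Fisher information of sums [10, 11]. In large dimension, our approximation to the score of the estimator is modelled on the matrix-variate $t$ law of least squares under a Gaussian design [12]. Negative moments of sample covariance matrices are treated in general by Mourtada [13]. We obtain the version needed here by the net argument for least singular values [14].

### 1.2 Contributions

1. **Sharp bounds and monotonicity.** We prove $m-1<\iota_\perp<\iota_\parallel<(m+1)^2/(m-1)$ and $\iota_\perp<m+1$ for all $\kappa>0$, and determine when each loss is increasing (Theorem 3).
2. **The loss at finite sample size.** An explicit function of $(m,\kappa,d/N)$ gives the loss with error $O(1/N)$ for each $m$. For $m\le(1-\varepsilon)N$, the loss is $mN/(N+d)+O(\sqrt m)$ (Theorem 4).
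3. **The range of the curvature formula.** We give a necessary and sufficient condition for its validity in growing dimension, and find the worst-case loss over all concentrations (Corollary 5).

**Table 1.** Relation to earlier results.

| Result | Status | Closest earlier statement |
|---|---|---|
| Prop. 1 | specialization | loss as the conditional variance of the score [3] |
| Prop. 2 | specialization | log-determinant identity [7, 8]; shortens the formulas of [1] |
| Thm. 3 | new | end values and numerical evidence in [1] |
| Thm. 4, Cor. 5 | new | limit at fixed $(d,m,\kappa)$, without a rate [1, Thm. 16] |

## 2 The design, the estimator and the exact loss

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $n=m-1$. The subscript $\bullet$ stands for either $\parallel$ or $\perp$.

### 2.1 The standardized von Mises–Fisher law

The law $\mathrm{vMF}_m(\mu,\kappa)$ has density proportional to $\exp(\vartheta^\top\mathbf x_2)$, where $\vartheta=\kappa\mu$. Put
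$$
A=A_m(\kappa)=\frac{I_{m/2}(\kappa)}{I_{m/2-1}(\kappa)},\qquad u=\frac A\kappa,\qquad v=A'=1-A^2-nu,\qquad x=\frac vu, \tag{1}
$$
with values at $\kappa=0$ defined by continuity. The mean is $A\mu$ and the covariance is $V=v\mu\mu^\top+uP^\perp$, where $P^\perp=I-\mu\mu^\top$. Turán's inequality $I_{\nu-1}I_{\nu+1}<I_\nu^2$, valid for $\nu\ge0$ [15], gives $u-v=A_m(A_m-A_{m+2})>0$. Thus $0<x<1$ for $\kappa>0$.

Define
$$
y=V^{-1/2}(\mathbf x_2-A\mu),\qquad T(a)=\mathbb E[(a^\top y)yy^\top],\qquad r(y)=yy^\top-I-T(y).
$$
Then $r$ is the residual of $yy^\top$ after regression on $(1,y)$. Let $\mathcal K$ be its covariance operator on symmetric matrices. After standardization, [1, Prop. 14] says that $\mathcal K$ annihilates $V$ and acts on the orthogonal complement as follows.

| Subspace | Eigenvalue |
|---|---|
| multiples of $\mu\mu^\top-(x/n)P^\perp$ | $\lambda_{\rm rad}=(1+x^2/n)\{2+(\log v)''/v\}$ |
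| $\mu b^\top+b\mu^\top$ with $b\perp\mu$ | $\lambda_{\rm cpl}=2A'_{m+2}/A'_m$ |
| traceless symmetric matrices on $\mu^\perp$ | $\lambda_{\rm tan}=2A_{m+2}/A_m$ |

All three equal $2m/(m+2)$ at $\kappa=0$. As $\kappa\to\infty$, the first two tend to $2(m+1)/(m-1)$ and the third to $2$, while $u\sim1/\kappa$ and $v\sim n/(2\kappa^2)$ [1, App. B].

In this notation, the limiting losses of [1, Thm. 16] are defined by
$$
\mathbb E[r(y)^2]=\iota_\parallel(\kappa)\,\mu\mu^\top+\iota_\perp(\kappa)\,P^\perp. \tag{2}
$$
Both equal $m-1$ at $\kappa=0$. Their limits at infinity are $(m+1)^2/(m-1)$ and $m+1$, respectively.

### 2.2 The loss as a conditional variance

Throughout, $N\ge d+m+1$, so the estimator $\hat\theta$ exists almost surely. It combines least squares with the von Mises–Fisher estimator [1, Thms. 6 and 13]. Let $g$ be the Fisher metric of one observation, $\dot\ell$ the score of the sample, and $G_N=\operatorname{Cov}(\mathbb E[\dot\ell\mid\hat\theta])$ the Fisher information of the estimator. We call $y_1,\dots,y_N$ the design, and put
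$$
\tilde y_i=y_i-\bar y,\qquad W=\sum_i\tilde y_i\tilde y_i^\top,\qquad D=S^{-1/2}(\hat B-B)V^{1/2},\qquad U=(D,\bar y).
$$
Then $G:=DW^{1/2}$ is a standard Gaussian $d\times m$ matrix independent of the design.

**Proposition 1 (Exact loss).** *Let $R=DW-\mathbb E[DW\mid U]$ and $L_N=d^{-1}\mathbb E[R^\top R]$. On the regression block,*
$$
(Ng-G_N)\bigl[(\dot\alpha,\dot B),(\dot\alpha,\dot B)\bigr]=\operatorname{tr}(CL_NC^\top),\qquad C=S^{-1/2}\dot BV^{1/2},
$$
*and there are no cross terms with $S$ or $\vartheta$. Moreover,*
$$
L_N=\iota_{N,\parallel}\,\mu\mu^\top+\iota_{N,\perp}P^\perp,
$$
*where $\iota_{N,\bullet}\in[0,N]$ depends only on $(N,d,m,\kappa)$.*

Appendix A contains the proof. On this block, $g=|S^{-1/2}(\dot\alpha+A\dot B\mu)|^2+|C|^2$. Hence $\iota_{N,\parallel}$ and $\iota_{N,\perp}$ are the exact numbers of observations lost on $B$.

## 3 The limiting loss: sharp bounds and monotonicity

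Both limiting losses come from one scalar function.

**Proposition 2 (Log-determinant form).** *We have*
$$
\mathbb E[r(y)^2]=(m+1)I+V^{-1/2}(\nabla_\vartheta^2\log\det V)V^{-1/2}.
$$
*Consequently, for $\kappa>0$ and $h=(u-v)^2/(A^2v)$,*
$$
\iota_\perp=(m-1)(1+h),\qquad \iota_\parallel=\frac{(A\iota_\perp)'}{A'}. \tag{3}
$$

Thus $\iota_\perp$ is the running average of $\iota_\parallel$ on the scale of the mean resultant length.

**Theorem 3 (Shape of the limiting loss).** *Let $m\ge2$.*

*(i) For every $\kappa>0$,*
$$
m-1<\iota_\perp(\kappa)<\iota_\parallel(\kappa)<\frac{(m+1)^2}{m-1},\qquad \iota_\perp(\kappa)<m+1.
$$
*None of the three constants can be improved.*

*(ii) The function $\iota_\perp$ is strictly increasing on $[0,\infty)$.*

*(iii) The function $\iota_\parallel$ is strictly increasing on $[0,\infty)$ if $m\ge3$, and is not monotone if $m=2$.*

Appendix A proves both results. On the circle, [1] reports a local maximum of about $8.81$, close to the bound $9$. This case needs a separate argument, which uses the values of $I_0$ and $I_1$ at two points.

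## 4 The loss at finite sample size: a correction to the curvature formula

For $\delta\in[0,1]$ and an eigenvalue $\lambda$ of $\mathcal K$, write $\tilde\lambda=\lambda/(1+\delta\lambda/2)$. Define
$$
\begin{aligned}
\iota_\parallel(\kappa,\delta)&=\frac n{n+x^2}\tilde\lambda_{\rm rad}+\frac n2\tilde\lambda_{\rm cpl},\\
\iota_\perp(\kappa,\delta)&=\frac{x^2}{n(n+x^2)}\tilde\lambda_{\rm rad}+\frac12\tilde\lambda_{\rm cpl}+\frac{(n+2)(n-1)}{2n}\tilde\lambda_{\rm tan}.
\end{aligned} \tag{4}
$$
These are the eigenvalues of $\sum_j\tilde\lambda_jH_j^2$, where $(H_j)$ is an orthonormal eigenbasis of $\mathcal K$. By (2), $\iota_\bullet(\kappa,0)=\iota_\bullet(\kappa)$.

**Theorem 4 (Uniform information loss).** *Let $d\ge1$, $m\ge2$, $N\ge d+m+1$ and $\kappa\ge0$.*

*(i) With a constant $C_m$ depending only on $m$,*
$$
\bigl|\iota_{N,\bullet}-\iota_\bullet(\kappa,d/N)\bigr|\le\frac{C_m}N .
$$

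*(ii) If $m\le(1-\varepsilon)N$ with $0<\varepsilon<1$, then, with a constant $C_\varepsilon$ depending only on $\varepsilon$,*
$$
\Bigl|\iota_{N,\bullet}-\frac{mN}{N+d}\Bigr|\le C_\varepsilon\sqrt m .
$$

The correction has a simple source. Information is lost because the estimator does not report $W$. However, the $d$ rows of $D$ are conditionally independent draws from $\mathcal N(0,W^{-1})$. When $d$ is comparable to $N$, they measure $W$ on the scale of its own fluctuations, and $\tilde\lambda$ is the variance that remains.

**Corollary 5 (Range of validity and worst case).**

*(i) Fix $\varepsilon>0$. Along any sequence with $N\to\infty$, $N\ge d+m+1$ and $m\le(1-\varepsilon)N$, in which $d$, $m$ and $\kappa$ may all vary,*
$$
\frac{\iota_{N,\bullet}}{\iota_\bullet(\kappa,d/N)}\to1 .
$$

*(ii) Along such a sequence, $\iota_{N,\bullet}/\iota_\bullet(\kappa)\to1$ if and only if $d/N\to0$.*

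*(iii) For all $N\ge d+m+1$,*
$$
\Bigl|\,\sup_{\kappa\ge0}\max(\iota_{N,\parallel},\iota_{N,\perp})-\frac{(m+1)^2}{m-1+(m+1)d/N}\Bigr|\le\frac{C_m}N .
$$

The proofs are in Appendix B. The two dimensions play different roles: the curvature formula survives when $m$ is proportional to $N$, but fails when $d$ is. On the circle, the worst-case loss is $9/(1+3d/N)+O(1/N)$ observations. For uniform directions, (4) reduces to $(m-1)/\{1+\delta m/(m+2)\}$.

## 5 Discussion

The loss on the regression matrix is governed by the three eigenvalues of $\mathcal K$ and the ratio $d/N$. The squared exponential curvature is the case $d/N=0$. At each value of the ratio, the largest loss in (4) is approached in the radial direction at high concentration.

**Limitations.** The constants in Theorem 4 are not evaluated, and the error $\sqrt m$ is not claimed to be optimal. Sequences with $m/N\to1$ are not covered. The results concern one correctly specified component and the regression block. They do not evaluate the loss on $S$ in growing dimension.

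**Outlook.** Nearly square designs would require finer estimates of the least eigenvalue of $W$. Mixtures are another open case, because uncertain memberships destroy the conditional Gaussian structure behind Proposition 1.

## Appendix A Proofs for Sections 2 and 3

**Proof of Proposition 1.** At a fixed true parameter, $\hat\theta$ is equivalent to $(U,\bar{\boldsymbol\epsilon},\hat S)$. By the theory of the Gaussian linear model, $(\bar{\boldsymbol\epsilon},\hat S)$ is independent of $(D,y_1,\dots,y_N)$. The score along $(\dot\alpha,\dot B)$ is
$$
N\bar{\boldsymbol\epsilon}^\top S^{-1/2}(\dot\alpha+\dot B\bar{\mathbf x}_2)+\langle C,DW\rangle,
$$
so its residual given $\hat\theta$ is $\langle C,R\rangle$. The law of $R$ is invariant under left multiplication by orthogonal matrices. This residual therefore has variance $\operatorname{tr}(CL_NC^\top)$.

The score for $\vartheta$ is a function of $\bar y$. The residual score for $S$ is linear in $RD^\top$. Under the symmetry $D\mapsto-D$, the matrix $RD^\top$ is even and $R$ is odd, so the cross terms vanish. Invariance under orthogonal maps fixing $\mu$ gives the form of $L_N$. Finally, $L_N\preceq d^{-1}\mathbb E[WD^\top DW]=\mathbb EW=(N-1)I$. ∎

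**Proof of Proposition 2.** Let $c_{ijk}$ and $c_{ijkl}$ be the cumulants of $y$. By orthogonality of the regression residual, $\mathbb Er^2=\mathbb E(yy^\top-I)^2-\mathbb E\,T(y)^2$. The $(k,l)$ entry is
$$
(m+1)\delta_{kl}+\sum_ic_{iikl}-\sum_{i,j}c_{ijk}c_{ijl}.
$$
The derivatives of $V$ in $\vartheta$ are the higher cumulants of $\mathbf x_2$. Hence the last two terms form the standardized Hessian of $\log\det V$.

The function $\log\det V=\log v+n\log u$ is radial in $\vartheta$. From (1), $v'=-2Av-nu'$ and $u'=(v-u)/\kappa$, so
$$
(\log\det V)'=-2A+nu'(1/u-1/v)=A(nh-2).
$$
Dividing by $\kappa u=A$ gives the tangential eigenvalue of the standardized Hessian. Differentiating and dividing by $v$ gives the radial one. This proves (3). ∎

**Proof of Theorem 3.** A dot denotes $\kappa\,d/d\kappa$.

*A planar system.* For $\kappa>0$, define $q$, $f$ and $\gamma$ by
$$
q=\frac{2x\kappa A}{1-x}=n+2x+x^2+x^2f,\qquad f=(1+x)\gamma. \tag{A1}
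$$
Then $h=2(1-x)/q$. Equation (1) reads $x=\kappa/A-\kappa A-n$. Together with $\dot A=xA$, it gives
$$
\dot x=(1-x)(x+n-q)=-x(1-x^2)(1+x\gamma),\qquad
\frac{\dot q}q=\frac{\dot x}{x(1-x)}+1+x=-xf. \tag{A2}
$$
Differentiating the second expression for $q$ in (A1) now yields
$$
x\dot\gamma=2(1-x^2)-(n-2x+5x^3)\gamma+x^2(1-3x^2)\gamma^2. \tag{A3}
$$
The expansion $A=\kappa/m-\kappa^3/\{m^2(m+2)\}+O(\kappa^5)$ shows that $(x,q,\gamma)\to(1,n+3,0)$ as $\kappa\downarrow0$.

*The tangential loss.* We claim that $\gamma>0$. By (A3), $\dot\gamma>0$ at every zero of $\gamma$. If $\gamma(\kappa_0)\le0$, it follows that $\gamma<0$ on $(0,\kappa_0)$. Then (A3) makes $\dot\gamma$ positive near zero, which contradicts $\gamma(0+)=0$.

By (A2), $x$ is therefore decreasing, and
$$
\dot h/h=x(1+x)(1+f)>0.
$$
This proves (ii). It also gives $m-1<\iota_\perp<m+1$ and, by (3), $\iota_\parallel>\iota_\perp$.

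*Critical points of the radial loss.* From (3),
$$
\iota_\parallel=n(1+h+\dot h/x)=n(2K-1),\qquad K=\frac{n+2+x+f}{q}.
$$
Equations (A2)–(A3) give $xq\dot K=(1-x^2)P$, where
$$
P=2+2x-x^2+\{2x+3x^2-x^3-n(1+x)\}\gamma+2x^2(1+x)\gamma^2. \tag{A4}
$$
Thus $\iota_\parallel'$ has the sign of $P$, and $P(0+)=3$.

To differentiate at a zero of $P$, write $P=f(\omega-n)$ with
$$
\omega(x,f)=\frac{2+2x-x^2}f+\frac{2x+3x^2-x^3+2x^2f}{1+x}.
$$
Its partial derivatives satisfy
$$
\begin{aligned}
f^2\omega_x&=2\gamma(1+f)\{1-x^2+x(2+x)\gamma\},\\
f^2\omega_f&=-(2+2x-x^2)+2x^2(1+x)\gamma^2 .
\end{aligned}
$$
At a zero of $P$ we have $\dot K=0$ and $n=\omega$. Hence
$$
\dot f=-\dot x-xf(n+2+x+f)=-x(1+f)\{1+2x+(1+x+2x^2)\gamma\}.
$$
Put $\eta=x\gamma$. Combining these expressions gives $f\dot P=x(1+f)\Psi$ at every zero of $P$, where
$$
\Psi=2+6x+3x^2-2x^3+(4+9x+3x^2-4x^3)\eta-2(1+x)\gamma\eta\{3-x+x^3+(3+x^2)\eta\}. \tag{A5}
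$$

*The case $m\ge3$.* Let $\gamma_0=8/(3n)\le4/3$. Since $2x-5x^3<1/2$ on $[0,1]$, equation (A3) at $\gamma=\gamma_0$ gives
$$
x\dot\gamma=-\tfrac23+\gamma_0(2x-5x^3)+x^2(\gamma_0^2-2)-3x^4\gamma_0^2<0.
$$
Thus $\gamma<\gamma_0$ for all $\kappa$. At a zero of $P$,
$$
(1+x)n\gamma=2+2x-x^2+(2+3x-x^2)\eta+2(1+x)\eta^2\ge(1+x)\bigl(\tfrac32+2\eta+2\eta^2\bigr).
$$
Since $n\gamma<8/3$, this forces $\eta<5/12$. Also $\eta\le4x/3$. Hence $4\eta\le4x+\frac12$ and $\frac83\eta^2<\frac12$. Using $\gamma\le4/3$ in (A5), we obtain
$$
\Psi\ge2+6x+x^2-4\eta-\tfrac83\eta^2(1+x)(3+x^2)>\tfrac12(x+x^2-x^3)>0.
$$
At a first zero of $P$, however, $\dot P\le0$. So $P>0$ everywhere, and $\iota_\parallel$ increases strictly to $(m+1)^2/(m-1)$.

*The upper bound for $m=2$.* Here $n=1$, and we must show that $K<5$. We use three facts.

(a) *If $x\ge1/8$ and $\gamma\le3$, then $P>0$.* The polynomial (A4) increases with $x\in[0,1]$. At $x=1/8$ it equals $(1144-425\gamma+18\gamma^2)/512$, which is at least $31/512$ for $0\le\gamma\le3$.

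(b) *If $x\ge1/8$ and $\gamma\ge3$, then $\Psi<0$.* Here $\eta\ge3x\ge3/8$ and $3-x+x^3>5/2$. The subtracted term of (A5) therefore exceeds $21(1+x)\eta$. The remaining terms total at most $2+9x+(4+12x)\eta\le(13+12x)\eta$.

(c) *At $\kappa=5$, we have $1/8<x<1/7$ and $\gamma<3$.* The power series give $I_0(5)=27.23987\ldots$ and $I_1(5)=24.33564\ldots$. Thus $0.89338<A<0.8934$ and $0.1295<x<0.12983$. By (A1), $\gamma<3$ is equivalent to $10A<x^{-1}+1+2x-x^2-3x^3$. The right side exceeds $8.938$.

By (a) and (c), $P(5)>0$. If $P$ vanished in $(0,5)$, its last zero there would have $\dot P\ge0$. But $x>1/8$ at that zero, so (a) and (b) give $\dot P<0$. Hence $K$ increases on $(0,5]$.

For $\kappa\ge5$ we have $x<1/7$. At $\gamma=3$, equation (A3) gives
$$
x\dot\gamma=(7x-1)(1+x)-15x^3-27x^4<0.
$$
So $f<3(1+x)$ on $[5,\infty)$. The inequality $K\ge5$ is equivalent to $(1-5x^2)f\ge2+9x+5x^2$. On $[5,\infty)$ it therefore implies $6x+20x^2+15x^3<1$, and hence $x<1/8$. In particular, $K(5)<5$.

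At a first later point with $K=5$, substituting $f=2+9x+5x^2+5x^2f$ in (A4) gives
$$
\frac{(1+x)P}x=-5-4x-x^2+(1-2x-x^2)f+2xf^2<-2+11x+26x^2+15x^3<0.
$$
This contradicts $\dot K\ge0$. Part (i) follows, and its constants are sharp by the end values stated after (2).

*Failure of monotonicity for $m=2$.* The values $I_0(7)=168.593908\ldots$ and $I_1(7)=156.039092\ldots$ give $0.9255322<A<0.9255323$ at $\kappa=7$. Then $x<0.0845$ and $2.54<\gamma<2.55$, so $P<2.162-0.894\gamma+0.0155\gamma^2<0$. Since $P(0+)=3$, the function $\iota_\parallel$ is not monotone. ∎

## Appendix B Proofs for Section 4

*Notation.* For a random quantity, $X=O(a)$ means $(\mathbb E|X|^p)^{1/p}\le Ca$. We apply Hölder's inequality a bounded number of times, so the basic estimates are needed only for one large absolute value of $p$. Constants never depend on $N$, $d$ or $\kappa$. Sums of independent centred vectors are bounded by the Marcinkiewicz–Zygmund inequality, whose constant in Euclidean space does not depend on the dimension.

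Put
$$
M=dW^{-1}-D^\top D=W^{-1/2}(dI-G^\top G)W^{-1/2}.
$$
If $a,b$ are functions of the design, then, conditionally on the design,
$$
Da=O(\sqrt d\,|W^{-1/2}a|),\qquad a^\top Mb=O(\sqrt d\,|W^{-1/2}a|\,|W^{-1/2}b|). \tag{B1}
$$

*Integration by parts.* Consider a vector field $\xi$ on the space of designs that moves $y_i$ with velocity $\xi_i$, where $\sum_i\xi_i=0$. Suppose that $\mathbb E[\xi\varphi]=\mathbb E[\xi^*\varphi]$ for Lipschitz functions $\varphi$ of the design.

The conditional density of $D$ is proportional to $(\det W)^{d/2}\exp\{-\operatorname{tr}(DWD^\top)/2\}$. It is Lipschitz in the design, because $\sqrt{\det W}$ is the norm of a vector of minors. Its logarithmic derivative along $\xi$ is $\sum_i\xi_i^\top M\tilde y_i$. Integrating by parts at fixed $D$, for a bounded smooth function $F$ of $D$ and the design with $\xi F$ integrable, gives
$$
\mathbb E[\xi F]=\mathbb E[Fs_\xi],\qquad s_\xi:=\xi^*-\sum_i\xi_i^\top M\tilde y_i . \tag{B2}
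$$
The estimates below supply the required integrability of $s_\xi$. Since $\xi$ leaves $U$ fixed, (B2) implies $\mathbb E[s_\xi\mid U]=0$.

*The polar angle.* Let $\theta$ be the angle between $\mathbf x_2$ and $\mu$, signed if $m=2$. Its density $\varpi$ is proportional to $e^{\kappa\cos\theta}\sin^{m-2}\theta$. Put $\sigma=(1+\kappa)^{-1/2}$ and $\beta=|\theta|/\sigma$. With constants depending on $m$, we have $u\asymp\sigma^2$ and $v\asymp\sigma^4$, and hence
$$
\varpi(\theta)\le C\sigma^{-1}\beta^{m-2}e^{-c\beta^2},\qquad |y|\le C(1+\beta^2),\qquad |\partial_\theta y|\le C(1+\beta)/\sigma. \tag{B3}
$$

**Lemma 6 (Design estimates).** *Let $m\le(1-\varepsilon)N$. The following hold with constants and thresholds depending only on $\varepsilon$ and $p$.*

*(a) For every unit vector $b$, $b^\top y=O(1)$.*

*(b) Let $\rho$ be the length of the projection of $y$ on a $k$-dimensional subspace of $\mu^\perp$. For large $k$, both $\rho^2/k$ and $k/\rho^2$ are $1+O(k^{-1/2})$.*

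*(c) For large $N$, $\|\sum_iy_iy_i^\top\|=O(N)$ and $\|W^{-1}\|=O(1/N)$.*

**Proof.** *Marginals.* For $m\ge3$ and a unit vector $b$, the density of $t=b^\top\mathbf x_2$ is proportional to
$$
e^{\kappa_1t}(1-t^2)^{(m-3)/2}\prod_{l\ge1}\{1+\kappa_2^2(1-t^2)/j_l^2\}.
$$
Here $\kappa_1=b^\top\vartheta$, $\kappa_2^2=\kappa^2-\kappa_1^2$, and the $j_l$ are the positive zeros of $J_{(m-3)/2}$. Every factor is log-concave. A centred log-concave law of variance one has density at most $1$ and exponential tails with absolute constants [16]. This proves (a), and gives
$$
\sup_{|b|=1,\ c\in\mathbb R}\mathbb P(|b^\top y-c|\le\eta)\le C\eta^{a} \tag{B4}
$$
with $a=1$.

For $m=2$, (a) follows from (B3). Define $\phi$ by $\tau=\tan(\phi/2)=\sigma^{-1}\tan(\theta/2)$. Since $d\theta/d\phi\le\sigma(1+\beta^2)$, the density of $\phi$ is bounded uniformly in $\kappa$. We can write $b^\top y-c=Q(\tau)/(1+\sigma^2\tau^2)$, where $Q$ is a quadratic whose coefficient vector has norm bounded below. Thus $|b^\top y-c|\ge|Q(\tau)|/(1+\tau^2)$. The function $Q(\tau)/(1+\tau^2)$ is a trigonometric polynomial of degree one in $\phi$, again with coefficient norm bounded below. This gives (B4) with $a=1/2$.

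*Radii.* Poisson's integral for $I_\nu$ and Turán's inequality give, for integers $j>-k/2$,
$$
\mathbb E\rho^{2j}=\mathbb E(\chi_k^2)^j\,\frac{I_{m/2-1+j}(\kappa)}{A^jI_{m/2-1}(\kappa)}\le\mathbb E(\chi_k^2)^j .
$$
Indeed, the logarithm of the fraction is concave in $j$ and vanishes at $j=0,1$. Taking $j=\pm\lceil\sqrt k\rceil$ yields $\mathbb E\exp\{\sqrt k\,|\log(\rho^2/k)|\}\le C$, which proves (b).

*Eigenvalues.* Taking $k=1$ in the last display shows that $P^\perp y$ has bounded sub-Gaussian norm. An $N\times n$ matrix with independent centred isotropic rows of bounded sub-Gaussian norm has norm at most $\sqrt N+C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ [17, Thm. 4.6.1]. Together with (a) for the radial coordinate, this gives the first bound of (c).

Suppose that $\|\sum_iy_iy_i^\top\|\le K^2N$ and $\lambda_{\min}(W)\le\eta^2N$, where $\eta\le1\le K$. Then some $(b,c)$ in a fixed net of $\mathbb S^{m-1}\times[-K,K]$, of size at most $(3K/\eta)^{m+1}$, satisfies $\sum_i(b^\top y_i-c)^2\le9\eta^2N$. For each net point, (B4) bounds the probability of this event by
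$$
e^{9N}\bigl(\mathbb E\,e^{-(b^\top y-c)^2/\eta^2}\bigr)^N\le(C\eta^a)^N.
$$
For large $N$ we have $m+1\le(a-\varepsilon/4)N$. With $K=\eta^{-\varepsilon/8}$, it follows that, for every $l\ge1$,
$$
\mathbb P\{\lambda_{\min}(W)\le\eta^2N\}\le(C\eta^{\varepsilon/8})^N+C_l\eta^{l\varepsilon/8}.
$$
Integrating this tail bound completes the proof. ∎

**Proof of Theorem 4(i).** Constants may depend on $m$. Bounded $N$ is covered by enlarging $C_m$, so let $N$ be large. Put
$$
\delta=d/N,\qquad \zeta=\sqrt N\bar y,\qquad Z=N^{-1/2}\sum_ir(y_i).
$$

*A field for one observation.* Fix a symmetric $H$ with $|H|=1$, and let $f=\langle H,r(y)\rangle$. We construct a field $\xi_H$ on the sphere such that $\mathbb E[\xi_H\varphi]=\mathbb E[f\varphi]$.

For $m\ge3$, write $\mathbf x_2=\mu\cos\theta+w\sin\theta$. Decompose $f=f_0(\theta)+f_1+f_2$, where $f_l$ is a spherical harmonic of degree $l$ in $w$. Set
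$$
\xi_H=a(\theta)\partial_\theta+\sum_{l=1}^2\frac{\nabla_wf_l}{l(l+m-3)},\qquad a(\theta)=\frac1{\varpi(\theta)}\int_\theta^\pi f_0\varpi .
$$
For $m=2$, take $f_0=f$ and omit the sum. The required identity follows from integration by parts in $\theta$ and Green's formula in $w$. The boundary terms vanish because $\mathbb Ef_0=0$.

For $0<\theta\le\phi<\pi$,
$$
\varpi(\phi)/\varpi(\theta)\le(\phi/\theta)^{m-2}\exp\{-2\kappa(\phi-\theta)^2/\pi^2\}.
$$
Since $|f_0|\le C(1+\beta)^4$, this gives $|a(\theta)|\le C\sigma(1+\beta)^{m+2}$ when $\theta\ge\sigma$, and for all $\theta\ge0$ when $m=2$. In the remaining cases we integrate from the lower endpoint instead. The same bound then follows by symmetry if $m=2$, and from $\varpi(\phi)\le C\varpi(\theta)$ for $\phi\le\theta\le\sigma$ if $m\ge3$.

By (B3), the velocity $\xi_H(y)$ of $y$ has all moments bounded uniformly in $\kappa$. Testing against $y$ and $yy^\top$ gives
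$$
\mathbb E\,\xi_H(y)=0,\qquad \mathbb E[\xi_H(y)y^\top+y\,\xi_H(y)^\top]=\mathcal KH. \tag{B5}
$$

*Fields that move the mean.* Let $\tau(y)=uV^{-1/2}(I-\mathbf x_2\mathbf x_2^\top)V^{-1/2}$. For a fixed vector $b$, $\tau(y)b$ is the velocity of $y$ under a tangent field. The divergence theorem on the sphere gives $\mathbb E[(\tau b)\varphi]=\mathbb E[(b^\top\tau^*)\varphi]$. In radial and tangential blocks, with $t=\mu^\top\mathbf x_2$ and $z=P^\perp y$,
$$
\tau=\begin{pmatrix}(u^2/v)|z|^2&-(u/\sqrt v)\,tz^\top\\-(u/\sqrt v)\,tz&I-uzz^\top\end{pmatrix},\qquad
\tau^*=\begin{pmatrix}(u/\sqrt v)(nt-A|z|^2)\\(nu+At)z\end{pmatrix}.
$$
These are polynomials in $y$ with uniformly bounded coefficients. Also, $\mathbb E\tau^*=0$ and $\mathbb E\tau=\operatorname{diag}(nu^2/v,(1-u)I)\succeq cI$.

*A field that preserves the mean.* Split the sample into halves $I_1,I_2$, with sizes differing by at most one. Put
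$$
b=N^{-1/2}\sum_{i\in I_1}\xi_H(y_i)=O(1),\qquad \bar\tau=N^{-1}\sum_{j\in I_2}\tau(y_j).
$$
Let $\chi$ be a fixed smooth cutoff function of $\bar\tau-\mathbb E\bar\tau$, equal to one near zero and supported where $\bar\tau$ is uniformly invertible. Markov's inequality gives $1-\chi=O(1/N)$. Define
$$
\xi_i=N^{-1/2}\chi\,\xi_H(y_i)\quad(i\in I_1),\qquad \xi_j=-N^{-1}\chi\,\tau(y_j)\bar\tau^{-1}b\quad(j\in I_2).
$$
These velocities sum to zero.

The cutoff does not depend on the first half, and $b$ does not depend on the second. The second half contributes two terms to $\xi^*$. One is $-N^{-1}\chi\sum_{j\in I_2}\tau^*(y_j)^\top\bar\tau^{-1}b=O(N^{-1/2})$. The other comes from differentiating $\chi\bar\tau^{-1}$ and is $O(1/N)$. Therefore
$$
\xi^*=N^{-1/2}\sum_{i\in I_1}\langle H,r(y_i)\rangle+O(N^{-1/2}).
$$
Next, $\sum_i\tilde y_i\xi_i^\top=|I_1|N^{-1/2}\,\mathbb E[y\,\xi_H(y)^\top]+O(1)$, and $M=O(N^{-1/2})$ by (B1). By (B5),
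$$
\sum_i\xi_i^\top M\tilde y_i=\frac{|I_1|}{2\sqrt N}\langle H,\mathcal KM\rangle+O(N^{-1/2}).
$$
Apply (B2), exchange the halves and add. Letting $H$ run through a basis gives
$$
\mathbb E\bigl[Z-\tfrac12\sqrt N\,\mathcal KM\bigm|U\bigr]=O(N^{-1/2}). \tag{B6}
$$

*The conditional mean of $Z$.* We have $W=NI+\sqrt N\,\Omega$, where $\Omega=T(\zeta)+Z-N^{-1/2}\zeta\zeta^\top=O(1)$. Put
$$
Y=\sqrt N(D^\top D-\delta I)+\delta T(\zeta),\qquad \mathcal R=(\mathrm{Id}+\tfrac\delta2\mathcal K)^{-1},\qquad X=Z+\tfrac12\mathcal R\mathcal KY.
$$
Lemma 6(c) justifies expanding $W^{-1}$ in powers of $N^{-1/2}\Omega$, which gives $\sqrt NM=-Y-\delta Z+O(N^{-1/2})$. Thus (B6) says that $\mathbb E[X\mid U]=O(N^{-1/2})$.

Both $\zeta$ and $Y$ are functions of $U$, so $R=\sqrt N D(X-\mathbb E[X\mid U])$. The matrix $\hat Q=ND^\top D/d=O(1)$ is also a function of $U$. Hence
$$
L_N=\mathbb E[X\hat QX]-\mathbb E\bigl[\mathbb E[X\mid U]\,\hat Q\,\mathbb E[X\mid U]\bigr]=\mathbb E[X\hat QX]+O(1/N). \tag{B7}
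$$

*Evaluation.* Let $Q=G^\top G/d$ and $\Xi=N^{-1/2}(G^\top G-dI)$. They are independent of $(\zeta,Z)$, and $Q=I+\sqrt N\,\Xi/d$. Expanding $D^\top D=W^{-1/2}G^\top GW^{-1/2}$ shows that $Y$ has leading term $\Xi-\delta Z$, and that
$$
X=X_0+N^{-1/2}X_1+O(1/N),\qquad \hat Q=Q+N^{-1/2}Q_1+O(1/N).
$$
Here $X_0=\mathcal R(Z+\frac12\mathcal K\Xi)$, the entries of $X_1$ are quadratic forms in $(\zeta,Z,\Xi)$, and $Q_1$ is bilinear in $(\zeta,Z)$ and $Q$. All coefficients are bounded.

The coefficient of $N^{-1/2}$ in $X\hat QX$ is a sum of cubic monomials in $(\zeta,Z,\Xi)$, each multiplied by an entry of $Q$. The first moments of $(\zeta,Z)$ vanish, and its third moments are $O(N^{-1/2})$. The moments of $\Xi$ of orders one to four are $0$, $O(d/N)$, $O(d/N^{3/2})$ and $O(d^2/N^2)$. By independence, every such product has expectation $O(N^{-1/2})$. The same bounds give $\mathbb E[X_0(Q-I)X_0]=O(1/N)$.

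Consequently, $L_N=\mathbb EX_0^2+O(1/N)$. Since $\operatorname{Cov}Z=\mathcal K$ and $\operatorname{Cov}\Xi=2\delta\,\mathrm{Id}$,
$$
\operatorname{Cov}X_0=\mathcal R\bigl(\mathcal K+\tfrac\delta2\mathcal K^2\bigr)\mathcal R=\mathcal K\mathcal R .
$$
Thus $\mathbb EX_0^2=\sum_j\tilde\lambda_jH_j^2$, whose eigenvalues are (4). ∎

**Proof of Theorem 4(ii).** Constants now depend only on $\varepsilon$. Bounded $m$ is covered by part (i), so let $m$ be large and put $k=m-2$.

Fix a unit vector $e'\perp\mu$, and let $\Pi$ be the projection on $\operatorname{span}(\mu,e')$. Take $e\in\{\mu,e'\}$, so that $\mathbb E|Re|^2=d\,\iota_{N,\bullet}$. Write
$$
z_i=\Pi^\perp y_i=\rho_iw_i,\qquad |w_i|=1,\qquad c_i=e^\top\tilde y_i .
$$
Given $(\Pi y_i)_i$, the numbers $\rho_i$ and $c_i$ are fixed, and the $w_i$ are independent and uniform on $\mathbb S^{k-1}$. Note that $\sum_ic_i=0$.

*The field.* On the range of $\Pi^\perp$, define
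$$
P_i=I-w_iw_i^\top,\qquad \Gamma=\sum_iP_i,\qquad \Lambda=\sum_ic_iw_iw_i^\top,\qquad C_i=c_iI+\Gamma^{-1}\Lambda .
$$
For $a$ in that range, let $\xi^a$ have velocities $\xi_i=P_iC_ia$. They are tangent to the spheres $|z_i|=\rho_i$, and their sum is $-\Lambda a+\Lambda a=0$.

We have $P_i+P_j\succeq(1-|w_i^\top w_j|)I$, and $(1-|w_i^\top w_j|)^{-1}=O(1)$ for $i\ne j$ and large $k$. Grouping the observations in pairs and using the arithmetic–harmonic mean inequality gives $\|\Gamma^{-1}\|=O(1/N)$. Also, $\Lambda=\sum_ic_i(w_iw_i^\top-I/k)=O(\sqrt N)$. Hence $\|\Gamma^{-1}\Lambda\|=O(N^{-1/2})$ and $\|C_i\|=O(1)$.

The matrix $\Gamma$ is singular only where all $w_i$ agree up to sign, a submanifold of codimension $(N-1)(k-1)\ge2$. The field and its first derivatives are integrable by the bound on $\Gamma^{-1}$. Integration by parts therefore produces no boundary term.

*Its divergence.* Differentiate $\sum_jP_jC_ja=0$ as $z_i$ moves with velocity $h\perp w_i$. This gives
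$$
\partial_h(\Gamma^{-1}\Lambda a)=\rho_i^{-1}\Gamma^{-1}(hw_i^\top+w_ih^\top)C_ia .
$$
It follows that
$$
\operatorname{div}_i\xi_i=\bigl\{-(k-1)\rho_i^{-2}z_i+b_i\bigr\}^\top C_ia,\qquad
b_i=\rho_i^{-1}\{\operatorname{tr}(P_i\Gamma^{-1})w_i+P_i\Gamma^{-1}w_i\}.
$$
Moreover,
$$
\sum_i\xi_i^\top M\tilde y_i=a^\top MWe-\sum_i\rho_i^{-2}(z_i^\top M\tilde y_i)\,z_i^\top C_ia .
$$
Put
$$
\mathcal S=(I-M)We-Ne=(I+D^\top D)We-(N+d)e.
$$
Since $\sum_ic_iz_i=\Pi^\perp We$, the variable in (B2) is $s_{\xi^a}=a^\top\mathbf s$, where $\mathbf s=\Pi^\perp\mathcal S+\omega_1+\omega_2$ and
$$
\begin{aligned}
\omega_1&=\sum_i\Bigl(\frac{k-1}{\rho_i^2}-1\Bigr)c_iz_i+\Lambda\Gamma^{-1}\sum_i\frac{k-1}{\rho_i^2}z_i-\sum_iC_i^\top b_i,\\
\omega_2&=\sum_i\rho_i^{-2}(z_i^\top M\tilde y_i)\,C_i^\top z_i .
\end{aligned}
$$
In particular, $\mathbb E[\mathbf s\mid U]=0$.

*The error terms.* The first two sums in $\omega_1$ have conditionally independent centred terms, and $b_i=O(\sqrt m/N)$. By Lemma 6(b), the three terms of $\omega_1$ are $O(\sqrt N)$, $O(\sqrt m)$ and $O(\sqrt m)$. Since $\omega_1$ depends only on the design, (B1) gives $D\omega_1=O(\sqrt d)$.

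Again by (B1), $\rho_i^{-2}z_i^\top M\tilde y_i=O(\sqrt d/N)$. For any real numbers $t_i$,
$$
\Bigl|\sum_it_iz_i\Bigr|^2\le\Bigl\|\sum_iz_iz_i^\top\Bigr\|\sum_it_i^2 .
$$
Applying this to the two parts of $C_i^\top=c_iI+\Lambda\Gamma^{-1}$, with Lemma 6(c), gives $\omega_2=O(\sqrt d)$.

Finally, $\Pi(W-NI)e=O(\sqrt N)$, $\Pi MWe=O(\sqrt d)$ and $D\Pi=O(\sqrt{d/N})$. Thus $D\Pi\mathcal S=O(\sqrt d)$.

Let $J=D(I+D^\top D)^{-1}$, so that $|Jb|\le\min(|Db|,|b|)$ for every $b$. Multiplying $\mathcal S=\mathbf s+\Pi\mathcal S-\omega_1-\omega_2$ by $J$ gives
$$
DWe=(N+d)Je+J\mathbf s+O(\sqrt d). \tag{B8}
$$

*A trace.* Let $\Theta=J^\top D=D^\top D(I+D^\top D)^{-1}$. Take the inner product of (B8) with $De$, which is a function of $U$ and is $O(\sqrt{d/N})$. Since $\mathbb E[D^\top DW]=dI$, we get
$$
(N+d)\,\mathbb E[e^\top\Theta e]=d\{1+O(N^{-1/2})\}.
$$
Use this with $e=e'$. Invariance under orthogonal maps fixing $\mu$ then gives
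$$
\mathbb E\operatorname{tr}(\Pi^\perp\Theta)=\frac{kd}{N+d}\{1+O(N^{-1/2})\}. \tag{B9}
$$
We also have $\Theta\succeq0$ and $\operatorname{tr}\Theta\le|D|^2=O(dm/N)$.

*The loss.* Both $Re$ and $J\mathbf s$ have conditional mean zero given $U$. By (B8) and the Cauchy–Schwarz inequality,
$$
d\,\iota_{N,\bullet}=\mathbb E\langle Re,DWe\rangle=\mathbb E\langle DWe,J\mathbf s\rangle+O\bigl(d\sqrt{\iota_{N,\bullet}}\bigr). \tag{B10}
$$
The derivative of $We$ along $\xi^a$ is $\sum_ic_i\xi_i=\Upsilon a$, where $\Upsilon=\sum_ic_i^2P_i-\Lambda\Gamma^{-1}\Lambda$. Apply (B2) with $F=a^\top\Theta We$, and sum over an orthonormal basis of the range of $\Pi^\perp$. This gives
$$
\mathbb E\langle DWe,J\mathbf s\rangle=\mathbb E\operatorname{tr}(\Theta\Upsilon).
$$
Now $\sum_ic_i^2=N+O(\sqrt N)$, $\sum_ic_i^2(w_iw_i^\top-I/k)=O(\sqrt N)$ and $\Lambda\Gamma^{-1}\Lambda=O(1)$. Hence $\|\Upsilon-N\Pi^\perp\|=O(\sqrt N+N/m)$. By (B9) and $m\le N$,
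$$
\mathbb E\operatorname{tr}(\Theta\Upsilon)=\frac{dmN}{N+d}+O(d\sqrt m).
$$
Equation (B10) becomes $\iota_{N,\bullet}=mN/(N+d)+O(\sqrt m+\sqrt{\iota_{N,\bullet}})$. This first gives $\iota_{N,\bullet}=O(m)$, and then the claim. ∎

**Proof of Corollary 5.** Fix $m$ and $\kappa$, and let $N\to\infty$ with $d/N\to\delta$. Comparing the two parts of Theorem 4, with $\varepsilon=1/2$, gives
$$
|\iota_\bullet(\kappa,\delta)-m/(1+\delta)|\le C\sqrt m\qquad(0\le\delta\le1), \tag{B11}
$$
with an absolute constant $C$.

For the relevant unit vector $e$, we have $\iota_\bullet(\kappa,\delta)=\sum_j\tilde\lambda_j|H_je|^2$ and $\sum_j|H_je|^2=(m+1)/2$. The map $\lambda\mapsto\tilde\lambda$ is concave. Also, Theorem 3 gives $\lambda_j\le\operatorname{tr}\mathcal K=\iota_\parallel+n\iota_\perp\le2(m+1)^2$. This bound and Jensen's inequality give, respectively, the two sides of
$$
\frac{\iota_\bullet(\kappa)}{1+\delta(m+1)^2}\le\iota_\bullet(\kappa,\delta)\le\frac{\iota_\bullet(\kappa)}{1+\delta\iota_\bullet(\kappa)/(m+1)}. \tag{B12}
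$$

For (i), it suffices to consider subsequences on which $m$ is constant or tends to infinity. In the first case, use Theorem 4(i) and the lower bound in (B12). In the second, use Theorem 4(ii) and (B11).

For (ii), the same two cases show that $\iota_\bullet(\kappa,\delta)/\iota_\bullet(\kappa)\to1$ when $\delta\to0$. Conversely, since $\iota_\bullet(\kappa)\ge m-1$, the upper bound in (B12) shows that this ratio is at most $1/(1+\delta/3)$.

For (iii), Theorem 3 and (B12) bound both functions in (4) by $(m+1)^2/\{m-1+(m+1)\delta\}$. The radial one tends to this value as $\kappa\to\infty$. Theorem 4(i) completes the proof. ∎
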